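# Square Systems from Border Bases: The Optimal Degree for Generating an Ideal with $n$ Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data for learned polynomial solvers is produced backwards: one samples a solution set, computes its border basis, and mixes the basis into another generating set of the same ideal. Random mixing works for more than $n$ equations in $n$ variables and fails for square systems. In this work, we determine the degree that a square system needs. Every radical zero-dimensional ideal generated in degree $d$ is generated by $n$ polynomials of degree at most $2(n-1)^3d^{n/(n-1)}$, whereas the shape lemma gives $d^n$. The exponent $n/(n-1)$ is optimal for every $n\ge2$, even if the system only has to have the right zero set. In particular, $\nu$ general points need degree $\Theta(\nu^{1/(n-1)})$ with $n$ equations, against $\Theta(\nu^{1/n})$ with $n+1$. In the plane, the exact value is $\lceil(\nu+2)/3\rceil$. For non-radical ideals, degree $4n^2d^{2+1/(n-1)}$ suffices whenever a square system exists at all. The results hold in characteristic zero.

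## 1 Introduction

Equilibria of vector fields, critical points of objective functions and minimal problems in computer vision are described by *square* systems, which have as many equations as unknowns. A generator of solved instances for polynomial solvers should therefore be able to produce such systems.

However, square systems are hard to generate backwards. Kera, Pelleriti, Ishihara, Zimmer and Pokutta [1], extending [2], sample random points, compute a border basis $G$ of their vanishing ideal, and output $F=AG$ for a polynomial matrix $A$. Their transform theorem states that a generic $A$ preserves the ideal if it has more than $n$ rows, and does not if it has $n$ rows. Suitable non-generic matrices with $n$ rows exist, since the ideal of finitely many points has $n$ generators. What matters in practice is their degree. For $\nu$ general points, interpolation gives a lower bound of order $\nu^{1/n}$, and the shape lemma gives the upper bound $\nu$.

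In this study, we close this gap and show that neither exponent is the right one when $n\ge3$.

**Contributions.** We prove the following.

1. **A square transform of low degree:** Every radical zero-dimensional ideal generated in degree $d$ has $n$ generators of degree at most $2(n-1)^3d^{n/(n-1)}$. A polynomial bound also holds for every zero-dimensional ideal that can be generated by $n$ elements (Theorems 3.3 and 3.4).
2. **A matching lower bound:** The exponent $n/(n-1)$ cannot be lowered in any dimension, and general points are a worst case (Theorem 4.1 and Corollary 4.2). Thus no square transform keeps the degree within a constant factor.
3. **The exact answer in two variables:** Two polynomials of degree at most $\delta$ can define $\nu$ general points of the affine plane if and only if $\nu\le3\delta-2$ (Theorem 4.3).

The two bounds meet for the following reason. When a square system moves through general solution sets, the motion of its solutions is determined by the restriction of the equations to one fixed hypersurface of degree $n+1$. Only $O(\delta^{n-1})$ of its $\Theta(\delta^n)$ coefficients can therefore be used to place points. Our construction uses this many by working on a projection to $K^{n-1}$.

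**Further related work.** Storch [3] and Eisenbud and Evans [4] showed that every algebraic set in $n$-space is the zero set of $n$ polynomials. That zero-dimensional local complete intersection ideals have $n$ generators is contained in the work of Mohan Kumar [5]. These results do not address degrees. The shape lemma [6] and the rational univariate representation [7] give $n$ generators of a radical ideal with degree of order $\nu\le d^n$, which is the best earlier bound known to us. Degree bounds for generators of smooth varieties, with more generators allowed, appear in [8]. Numerical solvers square up a system by random combinations and accept extra solutions [9], and squaring up by selecting equations is NP-complete [10]. The generality of backward-generated data is studied in [11].

Our lower bound is a quantitative form of the trace argument of Mumford [12] and Roitman [13], applied to forms with poles. Our upper bound differentiates with respect to the center of a projection. This idea comes from the classical theory of foci and from the work of Ein, Küchle and Lazarsfeld [14].

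## 2 Preliminaries

Let $n\ge2$, let $K$ be algebraically closed of characteristic zero, and let $K[X]=K[x_1,\dots,x_n]$. We put $N=n-1$. We write $V(F)\subset K^n$ for the zero set of $F$ and $\mathcal I(P)$ for the vanishing ideal of a nonempty finite set $P$. *General* means outside a proper Zariski-closed subset, and *generated in degree $d$* means generated by polynomials of degree at most $d$. For fixed numerical parameters our theorems are first-order statements about $K$, so we may assume $K=\mathbb C$ in analytic arguments.

### 2.1 Defining the square degree

**Definition 2.1.** The *square degree* $\operatorname{sq}(\mathcal I)$ of a zero-dimensional ideal is the least $\delta$ such that $\mathcal I$ is generated by $n$ polynomials of degree at most $\delta$.

A finite set is *interpolated in degree $s$* if polynomials of degree at most $s$ take arbitrary values on it. Its ideal then has a border basis whose order ideal lies in degree at most $s$, so it is generated in degree $s+1$.

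Let $m(\nu)$ be the least $m$ with $\binom{m+N}{N}>\nu$. Any $\nu$ points of $K^N$ lie on a hypersurface of degree at most $m(\nu)$, and

$$1\le m(\nu)\le (N!\,\nu)^{1/N}\le N\nu^{1/N}.\tag{2.1}$$

### 2.2 Classical tools

Besides the theorems of Bézout and Bertini, we use three results.

- **Euler–Jacobi formula** [15, Chapter 5]. Suppose $f_1,\dots,f_n$ have degree $\delta$ and $\delta^n$ distinct common zeros in $K^n$, and let $J$ be their Jacobian determinant. Then $\sum_{q\in V(f)}u(q)/J(q)=0$ whenever $\deg u\le n\delta-n-1$.
- **Kawamata–Viehweg vanishing** [16, Theorem 4.3.1]. If $D$ is a nef and big divisor on a smooth projective variety $Y$ in characteristic zero, then $H^i(Y,K_Y+D)=0$ for $i>0$.
- **Fogarty's theorem** [17]. The Hilbert scheme $\operatorname{Hilb}^\nu(\mathbb P^2)$ is smooth of dimension $2\nu$.

## 3 The Square Transform

For $a\in K^N$, we use the coordinates $y_i=x_i-a_ix_n$ for $1\le i\le N$ and $z=x_n$, and we put $\pi_a(x)=y$. The transform first writes $N$ equations for the projected points. These have extra solutions. The last equation lifts the wanted points and has no solution above the extra ones, as in the Rabinowitsch trick. The proofs for this section are in Appendix A.

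> **Algorithm 1: Square transform**
>
> **Input:** a finite set $P\subset K^n$.
>
> 1. Choose a general $a\in K^N$.
> 2. Find the least $s$ such that $\pi_a(P)$ is interpolated in degree $s$.
> 3. Choose general $f_1,\dots,f_N\in K[y]$ of degree at most $s+1$ that vanish on $\pi_a(P)$. Let $W\subset K^N$ be their zero set.
> 4. Find $g,h\in K[y]$ of degree at most $Ns$ with $(g,h)=(1,z(p))$ at $\pi_a(p)$ for $p\in P$, and $(g,h)=(0,1)$ on $W\setminus\pi_a(P)$.
>
> **Output:** $f_1,\dots,f_N,\ gz-h$.

To illustrate the last equation, take $P=\{(0,0,0),(1,0,1),(0,1,2)\}$ in the coordinates $(y_1,y_2,z)$. The polynomials $y_1^2-y_1$ and $y_2^2-y_2$ have the extra zero $(1,1)$. Adding $(1-y_1y_2)z-y_1-2y_2$ removes it and yields $\mathcal I(P)$.

### 3.1 Correctness of the algorithm

**Lemma 3.1.** *Step 4 is solvable, and the output generates $\mathcal I(P)$. Its degree is at most $Ns+1$.*

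### 3.2 Bounding the degree

It remains to bound $s$. This is immediate for general points. For arbitrary points it is the main difficulty, since only the $N$ parameters $a_i$ are at our disposal.

**Proposition 3.2.** *Let $P$ be a set of $\nu$ points that is the zero set of polynomials of degree at most $d$. Put $t=\max\{d,2m(\nu)\}$. For general $a$, the map $\pi_a$ is injective on $P$, and $\pi_a(P)$ is interpolated in degree $N(t-1)$.*

**Theorem 3.3.** *Let $P\subset K^n$ be a set of $\nu$ points that is the zero set of polynomials of degree at most $d$. Then*

$$\operatorname{sq}(\mathcal I(P))\le (n-1)^2\max\{d,2m(\nu)\}\le 2(n-1)^3\,d^{\,n/(n-1)}.$$

### 3.3 Non-radical ideals

An ideal with $n$ generators is locally generated by $n$ elements. This necessary condition already gives a polynomial degree bound.

**Theorem 3.4.** *Let $\mathcal I$ be a zero-dimensional ideal generated in degree $d$. If $\mathcal I$ is locally generated by $n$ elements at each of its zeros, then*

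$$\operatorname{sq}(\mathcal I)\le4n^2d^{\,2+1/(n-1)}.$$

## 4 Optimality of the transform

### 4.1 A lower bound in every dimension

The next theorem puts no condition on multiplicities or on the solutions at infinity. It is proved in Appendix B. We read $\binom{\delta-1}{n}$ as zero for $1\le\delta\le n$.

**Theorem 4.1.** *Let $P\subset K^n$ consist of $\nu$ general points. If $P=V(f_1,\dots,f_n)$ with $\deg f_i\le\delta$, then*

$$\nu\le\binom{\delta+n}{n}-\binom{\delta-1}{n}-n.$$

**Corollary 4.2.** *For $\nu$ general points,*

$$\Big(\frac{(n-1)!}{n+1}\,\nu\Big)^{1/(n-1)}-n\ \le\ \operatorname{sq}(\mathcal I(P))\ \le\ 2(n-1)^3\nu^{1/(n-1)}.$$

*The largest square degree $D_n(d)$ of a radical zero-dimensional ideal generated in degree $d$ satisfies*

$$\tfrac16\,d^{\,n/(n-1)}-n\ \le\ D_n(d)\ \le\ 2(n-1)^3d^{\,n/(n-1)}.$$

*Proof.* The difference of binomial coefficients in Theorem 4.1 is a sum of at most $n+1$ terms $\binom{i+N}{N}$ with $i\le\delta$. Hence

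$$\nu\le(n+1)(\delta+n)^N/N!,$$

which is the first lower bound. General points are interpolated in degree $m(\nu)$, so their ideal is generated in degree $2m(\nu)$. Theorem 3.3 and (2.1) now give both upper bounds.

Finally, take $\nu=\binom{d-1+n}{n}\ge d^n/n!$ general points. They are interpolated in degree $d-1$, so their ideal is generated in degree $d$. For them, $(\delta+n)^N\ge d^n/(n(n+1))$, and $(n(n+1))^{1/N}\le6$. ∎

The corollary has two consequences for the sampler of [1], with $n$ fixed. Let $G$ be the degree-$d$ border basis of the general points just considered.

- Every $A$ with $n$ rows and $\langle AG\rangle=\langle G\rangle$ has an entry of degree $\Omega(d^{n/(n-1)})$.
- If the resulting system has degree $\delta$, its solutions are only an $O(1/\delta)$ fraction of the Bézout number $\delta^n$. Such systems are therefore far from generic square systems.

### 4.2 The exact answer in the plane

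For $n=2$, Theorem 4.1 reads $\nu\le3\delta-2$. Appendix C shows that this is attained.

**Theorem 4.3.** *For $\nu$ general points $P\subset K^2$,*

$$\operatorname{sq}(\mathcal I(P))=\Big\lceil\frac{\nu+2}{3}\Big\rceil.$$

For example, $5050$ general points have a border basis of degree $100$, while two equations for them need degree $1684$.

## 5 Conclusion

We determined the cost of turning a radical zero-dimensional ideal into a square system. The degree grows from $d$ to $\Theta(d^{n/(n-1)})$ in the worst case, and independently sampled points are such a case. A projection followed by interpolation attains this order for every point set.

**Limitations and future work.** For $n\ge3$ we determine the exponent but not the leading constant. For non-radical ideals, the optimal exponent lies between $1+1/(n-1)$ and $2+1/(n-1)$, and we do not know its value. The results transfer to algebraically closed fields whose characteristic is sufficiently large in terms of the parameters. Our proofs do not cover the small finite fields used in the experiments of [1].

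## A Theory of the square transform

### A.1 Proof of Lemma 3.1

The ideal of $\pi_a(P)$ is generated in degree $s+1$. Its elements of degree at most $s+1$ therefore have no other common zero, and their differentials span the cotangent space at each point of $\pi_a(P)$. By Bertini's theorem, $f_1,\dots,f_N$ define a finite reduced scheme $W$.

Fix $w\in W$ and write

$$f_i=\sum_j(y_j-w_j)h_{ij},\qquad \deg h_{ij}\le s.$$

At $w$, the determinant $\det(h_{ij})$ is the Jacobian, so it is nonzero. At any other $w'\in W$, the matrix $(h_{ij})$ annihilates $w'-w$, so its determinant vanishes. Thus $W$ is interpolated in degree $Ns$, and Step 4 is solvable.

Finally, $K[y,z]/\langle f_1,\dots,f_N\rangle=\prod_{w\in W}K[z]$. The element $gz-h$ equals $z-z(p)$ in the factor of $\pi_a(p)$ and $-1$ in the remaining factors. The quotient by it is the reduced coordinate ring of $P$. ∎

### A.2 Proof of Proposition 3.2

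Write $m=m(\nu)$. If $N=1$, then $m=\nu$, and the claim follows from Lagrange interpolation. Assume $N\ge2$.

Treat $a_1,\dots,a_N$ as indeterminates, and let $k$ be the algebraic closure of $K(a)$. The points $\pi_a(p)\in k^N$ are distinct. It suffices to prove interpolation over $k$, because the entries of the evaluation matrix are polynomials in $a$. Extend $\partial/\partial a_i$ to a derivation $D_i$ of $k$. We apply $D_i$ to polynomials and Laurent series coefficientwise, and we write $\partial_j=\partial/\partial y_j$.

**Claim.** *Every irreducible curve $C\subset\mathbb P^N_k$ of degree $e$ satisfies*

$$\mu:=\sum_{p\in P}\operatorname{mult}_{\pi_a(p)}C\le te.$$

Suppose $\mu>te$. We will lift $C$ to a curve in $n$-space that passes through $P$ too often.

Let $\widetilde C$ be the normalization of $C$. A polynomial in $y$ of degree at most $r$ either vanishes on $C$ or has at most $re$ zeros on $\widetilde C$, counted with multiplicity. Some nonzero polynomial of degree at most $m$ vanishes on $\pi_a(P)$. Since $\mu>me$, it vanishes on $C$.

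Let $F\in k[y]$ be a nonzero polynomial of least degree that vanishes on $C$. Then $\deg F\le m$. By minimality, some $\partial_jF$ does not vanish on $C$. Put $G_i=D_iF$, which also has degree at most $m$.

At a point of $\widetilde C$ with local parameter $\tau$, expand the coordinates as $\varphi_j\in k((\tau))$. Let $o=\min_j\operatorname{ord}\partial_jF(\varphi)$. Applying $D_i$ to $F(\varphi)=0$ gives

$$G_i(\varphi)=-\sum_j\partial_jF(\varphi)\,D_i\varphi_j.\tag{A.1}$$

Consider a branch of multiplicity $\beta$ through $\pi_a(p)$. There $\varphi_j=x_j(p)-a_jz(p)+O(\tau^\beta)$, and the coordinates of $p$ lie in $K$. So (A.1) becomes

$$G_i(\varphi)=z(p)\,\partial_iF(\varphi)+O(\tau^{o+\beta}).\tag{A.2}$$

It follows that $G_i\,\partial_jF-G_j\,\partial_iF$ vanishes to order at least $\beta$ on this branch. The multiplicities of all these branches add up to $\mu>2me$, and the polynomial has degree less than $2m$. It therefore vanishes on $C$. Hence there is a rational function $\zeta$ on $C$ with

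$$G_i=\zeta\,\partial_iF\quad\text{on } C,\qquad i=1,\dots,N.$$

At each point of $\widetilde C$, use an index $i$ that attains $o$. Equation (A.1) gives

$$\operatorname{ord}\zeta\ \ge\ \min_j\operatorname{ord}D_i\varphi_j\ \ge\ \min_j\operatorname{ord}\varphi_j,$$

so the poles of $\zeta$ are no worse than those of the coordinates. Equation (A.2) gives $\zeta=z(p)+O(\tau^\beta)$ on each branch through $\pi_a(p)$.

Define the nonconstant rational map $\psi=(y+a\zeta,\ \zeta)$ from $\widetilde C$ to $k^n$. On each branch through $\pi_a(p)$ it equals $p+O(\tau^\beta)$. Since $P$ is finite, one of its defining polynomials $f$ of degree at most $d$ satisfies $f\circ\psi\ne0$. This function has at least $\mu$ zeros and at most $de$ poles. Thus $\mu\le de\le te$, a contradiction. The claim is proved.

Let $Y$ be the blow-up of $\mathbb P^N_k$ at $\pi_a(P)$. Write $H$ for the hyperplane class and $E$ for the sum of the exceptional divisors. By the claim, $tH-E$ has nonnegative degree on every curve not contained in $E$. It has positive degree on curves in $E$, so it is nef.

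Put $s=N(t-1)$. Since $K_Y=-(N+1)H+(N-1)E$, we have

$$sH-E=K_Y+N(tH-E)+H.$$

The divisor $N(tH-E)+H$ is nef and big, so $H^1(Y,sH-E)=0$. This group is the cokernel of evaluation of the forms of degree $s$ on $\pi_a(P)$. ∎

### A.3 Proof of Theorem 3.3

Lemma 3.1 and Proposition 3.2 give generators of degree at most $N^2(t-1)+1\le N^2t$. Bézout's inequality gives $\nu\le d^n$, so $t\le2Nd^{n/N}$ by (2.1). ∎

### A.4 Proof of Theorem 3.4

Let $Z=V(\mathcal I)$, and let $f=(f_1,\dots,f_n)$ be general elements of $\mathcal I$ of degree at most $d$. By Nakayama's lemma, they generate $\mathcal I$ locally at each point of $Z$. Their linear system has no base point outside $Z$. Hence $V(f)=Z\sqcup R$ with $R$ finite, and for general $f$ the set $R$ avoids any hypersurface fixed in advance. By Bézout's theorem, both $|V(f)|$ and $\dim_KK[X]/\mathcal I$ are at most $d^n$.

Put $m=m(d^n)$, $t=\max\{d,2m\}$ and $s=N(t-1)$. Consider the pairs $(a,f)$ such that $\pi_a$ is injective on $V(f)$ with image interpolated in degree $s$. They form a constructible set, which is dense by Proposition 3.2. We can therefore fix $a$ so that the condition holds for general $f$.

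Since $\binom{m+N}{N}>d^n$, there is a nonzero $u\in\mathcal I\cap K[y]$ of degree at most $m$. Now fix a general $f$, so that in addition $u$ has no zero on $R$.

Choose $w\in K[y]$ of degree at most $s$ with $wu=1$ on $\pi_a(R)$, and put $v=(wu)^2\in\mathcal I^2$. Choose $\kappa\in K$ different from the $z$-coordinates of all points of $V(f)$, and define

$$\Phi(y,z)=\big(y,\ (1-v(y))z+\kappa\,v(y)\big).$$

We show that the polynomials $f_i\circ\Phi$ generate $\mathcal I$. If $(y,z)$ is a common zero, then $y\in\pi_a(V(f))$. There are two cases.

- If $y\in\pi_a(R)$, then $\Phi(y,z)=(y,\kappa)\notin V(f)$, a contradiction.
- If $y\in\pi_a(Z)$, then $\Phi(y,z)=(y,z)$. This point lies in $Z$, because $\pi_a$ is injective on $V(f)$.

Moreover, $f_i\circ\Phi\equiv f_i$ modulo $\mathcal I^2$. By Nakayama's lemma, the new polynomials generate $\mathcal I$ locally at each point of $Z$. They have no other common zero, so they generate $\mathcal I$.

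Their degree is at most

$$d\,\big(2(m+s)+1\big)\le(2N+1)\,td\le4n^2d^{\,2+1/(n-1)}.\qquad∎$$

## B The lower bound: Proof of Theorem 4.1

Let $S_j$ be the space of forms of degree $j$ in $x_0,\dots,x_n$, and put

$$b=\dim S_\delta-\dim S_{\delta-n-1}=\binom{\delta+n}{n}-\binom{\delta-1}{n}.$$

Consider the constructible set of tuples $(F,p_1,\dots,p_\nu)$ such that $F\in S_\delta^n$, the $p_j\in\mathbb C^n$ are distinct, and the $p_j$ are exactly the zeros of $F$ off the hyperplane $x_0=0$. Assume that its image in $(\mathbb C^n)^\nu$ is dense. We show that $\nu\le b-n$. This suffices, because for given $\nu$ only finitely many $\delta$ violate the inequality.

Take a component of its closure that dominates $(\mathbb C^n)^\nu$. By generic smoothness, this component has a smooth dense open subset $B$ of such tuples on which $p=(p_1,\dots,p_\nu)$ is a submersion. The component is stable under the connected group $\mathrm{GL}_n$ acting on $F$. Hence the tangent spaces of $B$ contain $(MF,0)$ for every constant $n\times n$ matrix $M$.

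**Step 1: perturbing the system.** Fix $G\in S_\delta^n$ with $\delta^n$ distinct zeros in $\mathbb P^n$. Then $F+\varepsilon G$ has $\delta^n$ distinct zeros at a general point of $B\times\mathbb C$.

Normalize $B\times\mathbb C$ in a finite extension of its function field over which all these zeros are defined. They become rational maps $q_1,\dots,q_{\delta^n}$ to $\mathbb P^n$. At a general point of a divisor above $\varepsilon=0$, the normalization is smooth and all $q_k$ are regular. There it has analytic coordinates $(\xi,\sigma)$, with $\xi$ in a connected neighborhood of some $\xi_0\in B$ and $\varepsilon=\sigma^r$.

Each $q_k(\xi,0)$ is a zero of $F(\xi)$. By the identity theorem, the map $q_k(\cdot,0)$ either equals some $p_j$ or takes all its values in $x_0=0$. An isolated zero of $n$ equations in $n$ variables persists under perturbation. So each $p_j$ occurs some number $\mu_j\ge1$ of times among these maps.

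**Step 2: the trace form.** Choose a general $c\in S_{n+1}$. It vanishes at none of the points $q_k(\xi_0,0)$. It also divides no nonzero element of

$$U=\operatorname{span}\big(F_1(\xi_0),\dots,F_n(\xi_0)\big),$$

since the divisors of such elements form a family of dimension at most $n<\dim S_{n+1}$. The rational $n$-form

$$\omega=\frac1c\sum_{i=0}^n(-1)^ix_i\,dx_0\wedge\dots\wedge\widehat{dx_i}\wedge\dots\wedge dx_n$$

on $\mathbb P^n$ is regular and nowhere zero off $c=0$. On $T=T_{\xi_0}B$, define

$$\Theta_\sigma=\sum_k q_k(\cdot,\sigma)^*\omega.$$

This alternating form depends continuously on small $\sigma$. An $n$-form pulls back to zero under a map into a hypersurface, so

$$\Theta_0=\sum_{j=1}^\nu\mu_j\,p_j^*\omega.\tag{B.1}$$

**Step 3: directions in the kernel.** For $v\in T$, write $\dot F_v\in S_\delta^n$ for its $F$-component. Suppose that $c$ divides every entry of $\dot F_{v_1}$. We claim that $\Theta_0(v_1,v_2,\dots,v_n)=0$ for all $v_2,\dots,v_n\in T$.

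Fix a small $\sigma\ne0$ and an affine chart that contains the $\delta^n$ distinct points $q_k=q_k(\xi_0,\sigma)$. Let $\mathbf J$ be the Jacobian matrix of $F+\varepsilon G$ in this chart. Differentiating the equations gives $dq_k(v)=-\mathbf J(q_k)^{-1}\dot F_v(q_k)$. Up to a nonzero constant,

$$\Theta_\sigma(v_1,\dots,v_n)=\sum_k\frac{\det(\dot F_{v_1},\dots,\dot F_{v_n})(q_k)}{c(q_k)\,\det\mathbf J(q_k)}.$$

The numerator divided by $c$ is a polynomial of degree at most $n\delta-n-1$. The sum therefore vanishes by the Euler–Jacobi formula. Letting $\sigma\to0$ proves the claim.

**Step 4: counting dimensions.** The system has an isolated zero, so $\dim U=n$. By the choice of $c$, the space $U+cS_{\delta-n-1}$ has codimension $b-n$ in $S_\delta$. Hence

$$T_0=\{v\in T:\ \dot F_v\in(U+cS_{\delta-n-1})^n\}$$

has codimension at most $n(b-n)$ in $T$.

Let $v\in T_0$. Subtracting a suitable vector $(MF,0)$ makes $\dot F_v$ divisible by $c$ and does not change $dp(v)$. Fix $j$. Since $dp$ is surjective, we can choose $v_2,\dots,v_n$ that move $p_j$ arbitrarily and move no other point. As $n\ge2$, Step 3 and (B.1) give

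$$\omega_{p_j}\big(dp_j(v),w_2,\dots,w_n\big)=0\qquad\text{for all }w_2,\dots,w_n.$$

So $dp_j(v)=0$ for every $j$, that is, $T_0\subset\ker dp$. This kernel has codimension $n\nu$. Therefore $n\nu\le n(b-n)$. ∎

## C The plane: Proof of Theorem 4.3

By Theorem 4.1, it remains to construct generators of degree $\delta$ for general sets of $3\delta-4$, $3\delta-3$ and $3\delta-2$ points, where $\delta\ge2$. The case $\nu=1$ is trivial. The realizable configurations form a constructible set, so it suffices to realize a nonempty Euclidean open set of them. We raise the degree one step at a time and release three points from the line at infinity $L=\{x_0=0\}$ at each step.

### C.1 Rigid pairs

A *pencil* is a two-dimensional subspace of $S_\delta$. Pencils form a manifold of dimension $\delta^2+3\delta-2$.

Consider a pencil $U$ with finite base scheme $Z\sqcup Q$, where $Z$ has length $3\delta-2$ and $Q$ is supported on $L$. We allow $Z$ to meet $L$. The base scheme of a nearby pencil $U_1$ splits into parts $Z(U_1)$ near $Z$ and $Q(U_1)$ near $Q$, with the same lengths. Let $\Sigma$ be the analytic germ of those $U_1$ for which $Q(U_1)$ is supported on $L$.

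Choose a linear form $u$ with no zero on $Q$. The condition defining $\Sigma$ says that multiplication by $x_0/u$ is nilpotent on the coordinate ring of $Q(U_1)$. The characteristic polynomial expresses this by $\delta^2-3\delta+2$ equations. Hence

$$\dim\Sigma\ge6\delta-4=\dim\operatorname{Hilb}^{3\delta-2}(\mathbb P^2).$$

Call $(U,Z)$ *rigid* if $U$ is isolated in its fiber of the map

$$\Sigma\to\operatorname{Hilb}^{3\delta-2}(\mathbb P^2),\qquad U_1\mapsto Z(U_1).$$

In that case the map is finite near $U$. Its target is smooth, so the dimension bound gives the following.

> (∗) Every subscheme sufficiently close to $Z$ equals $Z(U_1)$ for some $U_1\in\Sigma$ close to $U$, and $(U_1,Z(U_1))$ is again rigid.

### C.2 Raising the degree

We prove the following statement by induction.

> $H(\delta)$: There is a rigid pair $(U,Z)$ of degree $\delta$ with $Z$ reduced and disjoint from $L$, together with an $f\in U$ that has $\delta$ distinct zeros on $L$, one of which is not a base point of $U$.

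For $\delta=1$, take the pencil of lines through an affine point.

Assume $H(\delta)$. Write $U=\operatorname{span}(f,g)$, and let $q\in L$ be a zero of $f$ with $g(q)\ne0$. Choose a linear form $\ell(x_1,x_2)$ whose zero $q'\in L$ is not a zero of $f$. Put

$$F=\ell f+x_0g,\qquad U^+=\operatorname{span}(x_0f,\ F).$$

Off $L$, the base scheme of $U^+$ is $Z$. The curve $F=0$ meets $L$ transversally in $\delta+1$ points, and these are the remaining base points. At each of them, $x_0$ is a local parameter on this curve, and the length of the base scheme is $1+\operatorname{ord}f$.

The length at $q'$ is $1$. At the other $\delta$ points we have $f=-x_0g/\ell$ on the curve. So the length there is at least $2$, and it is exactly $2$ at $q$.

Let $Z^+$ consist of $Z$, the point $q'$, and the scheme of length $2$ at $q$. Its length is $3(\delta+1)-2$.

**Lemma C.1.** *The pair $(U^+,Z^+)$ is rigid.*

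*Proof.* Let $U_1$ be close to $U^+$, with $Z(U_1)=Z^+$ and all other base points on $L$. A member $F_1\in U_1$ close to $F$ has $\delta+1$ simple zeros on $L$. Near each of them, every base point of $U_1$ lies on both $L$ and $F_1=0$. So each of these zeros is a base point, with the same length as before.

The restriction of $U_1$ to $L$ is therefore one-dimensional. Hence $U_1$ contains an element $x_0f_1$ with $f_1$ close to $f$. The form $f_1$ vanishes at the $\delta$ base points on $L$ of length at least $2$. Thus

$$F_1=\ell_1f_1+x_0g_1,$$

with $\ell_1(x_1,x_2)$ close to $\ell$ and $g_1$ close to $g$.

The pencil $\operatorname{span}(f_1,g_1)$ is close to $U$, and its base scheme off $L$ is $Z$. By rigidity it equals $U$. Since $f_1(q)=0$ and $g(q)\ne0$, the form $f_1$ is proportional to $f$. Since $\ell_1(q')=0$, the form $\ell_1$ is proportional to $\ell$. Consequently,

$$U_1=\operatorname{span}(x_0f,\ \alpha\ell f+x_0g)$$

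for some scalar $\alpha$.

Both $F$ and $\alpha\ell f+x_0g$ vanish on the scheme of length $2$ at $q$. The form $\ell f$ does not, because it has order one along $F=0$ there. Hence $\alpha=1$ and $U_1=U^+$. ∎

Apply (∗) to $(U^+,Z^+)$ and move $Z^+$ to a reduced set disjoint from $L$. The resulting pair is rigid. A member close to $F$ has distinct zeros on $L$. Its zero near $q'$ is not a base point, because the only base point near $q'$ has left $L$. This proves $H(\delta+1)$.

### C.3 Completing the proof

In (∗) for $(U^+,Z^+)$, the affine base scheme of $U_1$ is the affine part of $Z(U_1)$. Let the points of $Z$ vary freely, and in addition do one of the following.

- Move $q'$ off $L$ and keep the scheme at $q$.
- Split the scheme at $q$ into two points off $L$ and keep $q'$.
- Move $q'$ off $L$ and split the scheme at $q$ into two points off $L$.

These choices realize open sets of configurations of $3\delta-1$, $3\delta$ and $3\delta+1$ points as reduced affine base schemes of pencils of degree $\delta+1$. As $\delta\ge1$ is arbitrary, this covers every $\nu\ge2$. ∎
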